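# Pole Slipping, Global Stability, and an Inertia Threshold for Grid-Connected Networks of Current-Limited Observer-Synchronized Inverters

Claude

*Autonomous unpublished manuscript*

**Abstract**—Observer-synchronized (OBS) grid-forming (GFM) control was recently shown to obey a swing equation with an intrinsic inertia $M$ and a droop coefficient $D$. The accompanying stability theory covers one inverter without current limits or line dynamics. This paper treats any number of OBS inverters, with their built-in current limiters, on a meshed dynamic network. The network is tied to a stiff grid and has a uniform $R/X$ ratio $\rho$, and the inverters have equal per-unit gains. First, pole slipping is shown to stop from every initial state and for arbitrary references once the short-circuit ratio (SCR) exceeds an explicit bound. Second, an explicit condition for global stability at nominal grid frequency is derived, allowing $q$–$V$ droop and a nonzero observer inductance. Third, the boundary of global stability is located for the original control law with zero observer inductance, a slow observer, and a strong grid at nominal frequency. It is $4MK_s/D^2=(1-\rho k_v)^2$, where $K_s$ is the smallest synchronizing coefficient and $k_v$ is the voltage gain. The error is $O(1/\mathrm{SCR})$, uniformly in network size and topology. Above the boundary, every trajectory converges exponentially to a unique equilibrium for all constant references in a prescribed range, feasible or not. Below it, every such network has references with several equilibria.

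## I. Introduction

Power systems with many inverters rely on GFM control for synchronization. Because an inverter tolerates little overcurrent, a large disturbance usually activates its current limiter. The inverter may then slip poles or latch up in saturation [5]. A large-signal theory therefore has to include both the limiter and the interaction between inverters.

OBS control [2] places synchronization and current limiting in one disturbance observer. This scheme and its relatives have mostly been studied by linearization [2]–[4]. The closest work to this paper is that of Chen *et al.* [1]. They derive a swing equation for the observer state and give sufficient conditions for almost-global convergence of a planar single-inverter model without the limiter. They leave multi-inverter systems, fast network dynamics, and $q$–$V$ droop open.

Results for other GFM laws cover parts of this setting. Dispatchable virtual oscillator control is almost globally stable on dynamic networks under suitable conditions, but without current limits [6]. Hybrid angle control has an almost-global theory for one converter [7]. Redesigned limiters allow unsaturated stability conditions to be reused on quasi-steady networks [8], [9]. An energy function estimates regions of attraction for current-limited converters on quasi-steady inductive networks [10]. Saturated equilibria of a single inverter are studied in [11].

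This paper analyzes the OBS limiter without redesign and without time-scale reduction. The starting point is that the OBS state is a filtered physical voltage, so limiting the current confines the synchronization angle. For grid-connected networks with uniform $R/X$ and equal per-unit gains, four results are obtained.

1) An explicit SCR bound excludes persistent pole slipping for arbitrary, even time-varying, references (Theorem 1).

2) Four $2\times2$ matrix inequalities certify global stability at nominal frequency, with $q$–$V$ droop and observer inductance included (Theorem 2).

3) For the original law with zero observer inductance, a slow observer, and a strong grid, global stability for all admissible references is characterized up to an $O(1/\mathrm{SCR})$ gap (Theorem 3).

4) For one inverter without $q$–$V$ droop, the necessary part holds with no gap, for feasible references, at every SCR above the per-unit current limit (Theorem 4).

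The proofs use classical tools: nonnegative matrices [13], input–output passivity [14], projection and degree arguments [15], Datko's criterion for exponential decay [16], and a discrete Caccioppoli inequality.

Section II gives the model and Section III the stability analysis. Section IV evaluates the conditions, and Section V concludes.

## II. Modeling and Theoretical Analysis of OBS Networks

Each inverter $m=1,\dots,N$ is described in per unit on its own rating $S_m>0$, in the frame rotating at nominal frequency. A dot is a derivative with respect to the normalized time $\tau$. For complex numbers, $y\cdot y'=\Re(\bar yy')$. For vectors, $\langle y,y'\rangle=\sum_mS_m\,y_m\cdot y'_m$ and $\|y\|_\infty=\max_m|y_m|$. Scalar operations act on vectors entrywise.

### A. Review of OBS Control With Current Limiting

Let $i$ be the current, $\hat v=\hat Vn$ the observer voltage with $|n|=1$, and $\hat p+j\hat q=\hat v\bar i$. The applied voltage $u$ is generated by

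$$\dot{\hat v}=k_oe-(k_o-j)l_o\dot i,\qquad u=\hat v+e,\tag{1}$$

$$\Delta v=nf,\qquad f=k_p(p_r-\hat p)+c\,(v_r-\hat V-k_q\hat q),\qquad c=1-jk_v,\tag{2}$$

$$i_r=\operatorname{sat}(i+\Delta v/k_c),\qquad e=k_c(i_r-i).\tag{3}$$

Here $\operatorname{sat}$ is the projection onto the disc $|i_r|\le I$. The parameters $k_o,k_p,k_v,k_c,I>0$ and $l_o,k_q\ge0$ are common to all inverters, while the references $p_r,v_r$ may differ.

The original law [2] has $k_q=0$, and $k_q>0$ adds $q$–$V$ droop. Equation (3) is the transparent current limiter of [2]; see also [3, Sec. III-C]. When it is inactive, $e=\Delta v$.

At $\hat v=0$, $i_r$ may take any value in the disc, so all Filippov solutions are covered. At any state, $(p_r,v_r)\mapsto f$ is an affine bijection from $\mathbb R^2$ to $\mathbb C$.

### B. Nonlinear Network Modeling

The inverters are connected to stiff sources through RL branches with a common ratio $R/X=\rho>0$. Put $z=\rho+j$. Kron reduction is then exact in the time domain [12] and gives

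$$\mathsf L\dot i+zXi=u-u_0,\qquad\mathsf L=X+l.\tag{4}$$

The vector $u_0$ holds the open-circuit voltages. The scalar $l\ge0$ is the filter inductance when the impedance feedforward of [1] is used. Otherwise $l=0$, and the filter is one of the branches.

The filter capacitor and the transient-current feedback of [1] are omitted. The reduced model of [1] at nominal frequency is recovered with $N=1$, $I=\infty$, $k_q=l_o=0$, and $\dot i$ dropped from (4).

The reactance matrix is $X=B^{-1}\operatorname{diag}(S_m)$, where $B$ is the grounded Laplacian of the reduced network, with edge susceptances $b>0$. Thus $X$ is entrywise nonnegative, and it is self-adjoint and positive definite for $\langle\cdot,\cdot\rangle$. Let $x$ be its largest row sum and $x_-\le x_+\le x$ its extreme eigenvalues. Define

$$Z=|z|x,\qquad\mathrm{SCR}=1/Z.$$

For $\nu\in\{-1,0,1\}$, write $\|y\|_{(\nu)}^2=\langle y,X^\nu y\rangle$. If $y$ is extended by zero to the grounded node and $\nabla y$ is its difference across an edge, then

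$$\|y\|_{(-1)}^2=\sum_{\rm edges}b\,|\nabla y|^2,\qquad\|y\|_{(0)}^2\le x_+\|y\|_{(-1)}^2.\tag{5}$$

Set $\mathsf W=k_o\mathsf L-(k_o-j)l_o$. Equations (1) and (4) give $\frac{d}{d\tau}(\hat v-\mathsf Wi)=k_o(u_0+zXi-\hat v)$. Hence

$$\hat v=H(u_0+zXi)+(1-H)\mathsf Wi+\mathrm e^{-k_o\tau}(\hat v-\mathsf Wi)(0),\tag{6}$$

where $H=k_o/(s+k_o)$ acts with zero initial state.

For constant data, an equilibrium has $e^\star=0$ and $\hat v^\star=u_0+zXi^\star$. Equilibria with nonzero voltages thus correspond to the fixed points of

$$\Phi(i)=\operatorname{sat}\big(i+\Delta v(u_0+zXi,\,i)/k_c\big).\tag{7}$$

Equivalently, $|i_m^\star|\le I$ and $\Delta v_m^\star=\lambda_mi_m^\star$ with $\lambda_m\ge0$, where $\lambda_m=0$ unless $|i_m^\star|=I$. An equilibrium is *saturated* if some $\lambda_m>0$. The references are *feasible* if some equilibrium has all $|i^\star_m|<I$.

### C. Intrinsic Inertia at the Regulated Port

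For $k_q=l_o=0$ and $v_r=U$, the swing equation of [1] has the nominal coefficients

$$M=\frac{U}{k_o^2k_pk_v},\qquad D=\frac{U}{k_ok_pk_v}.\tag{8}$$

It governs the observer angle $\delta=\arg\hat v$, whereas the network sees $u$. Near an equilibrium inside the current limit, $u=n[U+k_p(p_r-\hat p)+jk_v(\hat V-U)]$. To first order its angle is $\theta=\delta+k_v(\hat V-U)/U$, and (1)–(2) give

$$D\dot\theta=p_r-\hat p,\qquad|u|-U=k_p(p_r-\hat p).\tag{9}$$

At no load, $\hat p$ equals the delivered power to first order. The linearized port is then a first-order droop controller in which $M$ does not appear. This agrees with the link to power-synchronization control in [2]. Section III shows that $M$ matters once the limiter acts.

## III. Nonlinear Stability Analysis

### A. Voltage Trapping

Let $W=(x+l)\|\mathsf W\mathsf L^{-1}\|_\infty$, which equals $k_o(x+l)$ when $l_o=0$. For $2(Z+W)<k_c$, define

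$$R=\frac{(Z+2W)I}{1-2(Z+W)/k_c}.\tag{10}$$

**Theorem 1 (Exclusion of persistent pole slipping).** *Suppose that $2(Z+W)<k_c$ and that $u_0(\tau)$ is bounded. For any initial state and any time-varying references, the solution is bounded and*

$$\limsup_{\tau\to\infty}\max\{\|\hat v-Hu_0\|_\infty,\|zXi\|_\infty\}\le R\Big(1+\frac{\limsup\|(1-H)u_0\|_\infty}{k_cI}\Big).\tag{11}$$

*In particular, if $u_0$ is constant and $R<\min_m|u_{0,m}|$, then every $\hat v_m$ eventually stays within an acute angle of $u_{0,m}$.*

*Proof.* Put $\Psi=\mathsf Li$. By (3), (4), and (6),

$$\dot\Psi=-k_c\mathsf L^{-1}\Psi+k_cg,\qquad g=i_r+\frac{(1-H)(\mathsf Wi-zXi-u_0)}{k_c}+o(1),$$

where $o(1)$ is the exponentially decaying initial-state term.

The matrix $\mathsf J=X\mathsf L^{-1}=(1+lX^{-1})^{-1}$ is the inverse of an M-matrix and is therefore nonnegative. The matrix $\mathsf L^{-1}$ equals $(1-\mathsf J)/l$ for $l>0$ and $X^{-1}$ for $l=0$, so its off-diagonal entries are nonpositive. The impulse responses from $g$ to $\Psi$ and to $Xi=\mathsf J\Psi$ are consequently nonnegative. Their integrals are $\mathsf L$ and $X$.

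The peak-to-peak gains from $g$ to $\mathsf Wi$ and $zXi$ are thus at most $W$ and $Z$. Those of $H$ and $1-H$ are 1 and 2. On every interval $[0,T]$,

$$\sup\|g\|_\infty\le\text{const}+\frac{2(Z+W)}{k_c}\sup\|g\|_\infty ,$$

with a constant independent of $T$. Hence $g$ and the state are bounded.

The same gains apply to upper limits, so $\bar g=\limsup\|g\|_\infty$ satisfies

$$\bar g\le I+\frac{\limsup\|(1-H)u_0\|_\infty+2(Z+W)\bar g}{k_c}.$$

By (6), the left side of (11) is at most $(Z+2W)\bar g$. ∎

The proof uses only $|i_r|\le I$, so it also covers mode switching and reference limiting.

For $l_o=0$, $R\to ZI$ as $k_o\to0$ and $k_c\to\infty$. With $u_0=U\mathbf 1$, the condition then becomes $\mathrm{SCR}>I/U$, which cannot be improved. To see this, let $N=1$ and $ZI>U$, and prescribe $\hat v=\epsilon\,\mathrm e^{j\Omega\tau}$ with small $\epsilon,\Omega>0$. Equations (1) and (4) have a periodic solution with $i=-U/(zx)+O(\epsilon)$ and $e=O(\epsilon)$, so $|i+e/k_c|<I$. The periodic references that give $\Delta v=e$ then produce permanent pole slipping.

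### B. Passivity and Global Convergence

From now on, $u_0$ and the references are constant. An equilibrium is called *globally stable* if it is Lyapunov stable and every solution converges to it exponentially. It is then the only equilibrium.

In this subsection, $2(Z+W)<k_c$, and $U>0$ is a real number such that

$$\vartheta=(R+\|u_0-U\mathbf 1\|_\infty)/U<1.$$

Since $ZI\le R$, the map (7) is continuous on the product of the current discs. Brouwer's theorem provides an equilibrium. Deviations from it are written $\tilde i=i-i^\star$, $\tilde v=\hat v-\hat v^\star$, and likewise $\tilde V$, $\tilde n$, $\tilde f$.

**Lemma 1 (Limiter inequality).** *At each inverter with $\hat v\ne0$,*

$$\tilde i\cdot(e-n\tilde f)\le\frac I2|f^\star||\tilde n|^2+\frac{|\tilde f|^2}{4k_c}.\tag{12}$$

*Proof.* The projection in (3) gives $(i_r-i^\star)\cdot(nf-e)\ge0$. If $f^\star\neq0$, then $i^\star=In^\star f^\star/|f^\star|$. In all cases, therefore,

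$$(i_r-i^\star)\cdot(e-n\tilde f)\le(i_r-i^\star)\cdot nf^\star\le I|f^\star|(1-n\cdot n^\star)=\tfrac I2|f^\star||\tilde n|^2.$$

Now use $i_r-i^\star=\tilde i+e/k_c$ and $e\cdot(e-n\tilde f)\ge-|\tilde f|^2/4$. ∎

For $\iota=\alpha+j\beta$, define the real-linear maps

$$C\iota=k_p\alpha-ck_q\beta,\qquad\mathsf P\iota=c\alpha-\iota=-j(\beta+k_v\alpha),$$

and the causal operator $\mathcal G=UC+zX+\mathsf P[zXH+\mathsf W(1-H)]$.

On an eigenvector of $X$ with eigenvalue $\xi$, the matrix $\mathsf W$ acts as $w(\xi)=k_o(\xi+l-l_o)+jl_o$. The quadratic forms of $\mathcal G$ at $s=0$ and $s=\infty$ are

$$Q_0=a\alpha^2-b_0\alpha\beta+d_0\beta^2,\qquad Q_\infty=a\alpha^2-b_\infty\alpha\beta+d_\infty\beta^2,$$

where

$$\begin{aligned}a&=Uk_p+\rho\xi,\qquad b_0=Uk_q+(1+\rho k_v)\xi,\qquad d_0=k_v(Uk_q+\xi),\\ b_\infty&=Uk_q+l_o+k_ok_v(\xi+l-l_o),\\ d_\infty&=\rho\xi+k_v(Uk_q+l_o)-k_o(\xi+l-l_o).\end{aligned}\tag{13}$$

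Lemmas 2 and 3 work one eigenvalue at a time. They therefore remain valid if $Uk_p$ is replaced by a real multiple $\kappa'X$ in $UC$ and by $\kappa'\xi$ in (13), with the controller itself unchanged.

**Lemma 2 (Two-frequency passivity test).** *Let $\nu\in\{0,1\}$. If $Q_0,Q_\infty\ge\mu\xi^\nu|\iota|^2$ for every eigenvalue $\xi$ of $X$, then every square-integrable signal $\iota$ satisfies*

$$\int_0^T\langle\iota,\mathcal G\iota\rangle\,d\tau\ge\mu\int_0^T\|\iota\|_{(\nu)}^2\,d\tau .$$

*Proof.* The maps $C$ and $\mathsf P$ commute with real matrices, so a real orthonormal eigenbasis of $X$ reduces the claim to one mode. The integrand is then $a\alpha^2-\beta\,b(s)\alpha+\beta\,d(s)\beta$, with

$$b(s)=Hb_0+(1-H)b_\infty,\qquad d(s)=Hd_0+(1-H)d_\infty.$$

On the imaginary axis, put $h=|H|^2=\Re H$. Then $|1-H|^2=1-h$, and $H\overline{(1-H)}$ is imaginary. With $\mu'=\mu\xi^\nu$,

$$|b(s)|^2=hb_0^2+(1-h)b_\infty^2\le4(a-\mu')(\Re d(s)-\mu'),$$

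and both factors on the right are nonnegative. Extending $\iota$ by zero outside $[0,T]$ and applying Parseval's identity proves the claim. ∎

**Lemma 3 (Convergence criterion).** *Let $\mathcal N$ be a neighborhood of the equilibrium in which every solution eventually remains, and on which all $\hat V_m$ are bounded above and away from zero. Assume the hypothesis of Lemma 2, and let $|z\xi|^2+|w(\xi)|^2\le\gamma^2\xi^{2\nu}$ for every eigenvalue $\xi$. Suppose that on $\mathcal N$*

$$\langle\tilde i,\;e+UC\tilde i+c\,\Re\tilde v\rangle\le E(\|\tilde i\|_{(\nu)},\|\tilde v\|_{(-\nu)}),\tag{14}$$

*where $E$ is a quadratic form with nonnegative coefficients and $E(1,\gamma)<\mu$. Then the equilibrium is globally stable.*

*Proof.* Let $\zeta=(\tilde i,\tilde v)$, and consider a solution that stays in $\mathcal N$ on $[0,T]$. The symbol $K'$ denotes constants independent of the solution and of $T$. With $\eta_0=(\tilde v-\mathsf W\tilde i)(0)$, equations (4) and (6) give

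$$\tilde v=[zXH+\mathsf W(1-H)]\tilde i+\mathrm e^{-k_o\tau}\eta_0,$$

$$e+UC\tilde i+c\,\Re\tilde v=\mathsf L\dot{\tilde i}+\mathcal G\tilde i+\mathrm e^{-k_o\tau}\mathsf P\eta_0.$$

Put $J^2=\int_0^T\|\tilde i\|_{(\nu)}^2d\tau$. Since $|H|^2+|1-H|^2=1$, the $L^2$ norm of $\|\tilde v\|_{(-\nu)}$ is at most $\gamma J+K'\|\zeta(0)\|$. The term $\langle\tilde i,\mathsf L\dot{\tilde i}\rangle$ is the derivative of a nonnegative quadratic form. Integrating (14) and using Lemma 2 and the Cauchy–Schwarz inequality yields

$$[\mu-E(1,\gamma)]J^2\le K'\|\zeta(0)\|(\|\zeta(0)\|+J).$$

Hence $\int_0^T\|\zeta\|^2d\tau\le K'\|\zeta(0)\|^2$.

On $\mathcal N$, the nonexpansiveness of $\operatorname{sat}$ gives $\|\dot\zeta\|\le K'\|\zeta\|$. Integrating the derivative of $\|\zeta\|^2$ shows that $\|\zeta(T)\|\le K'\|\zeta(0)\|$, which proves stability.

Applying this bound from every starting time in $[0,T]$ and integrating gives $T\|\zeta(T)\|^2\le K'\|\zeta(0)\|^2$. Once a solution remains in $\mathcal N$, its deviation is therefore halved in a fixed time. ∎

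To state the explicit certificate, let $\|C\|$ be the operator norm of $C$ on $\mathbb R^2$, and define

$$c_1=\tfrac12(k_p+k_vk_q),\qquad c_2=\tfrac12\sqrt{(k_p-k_vk_q)^2+k_q^2},$$

$$\bar f=\max_m|k_pp_{r,m}+c(v_{r,m}-U)|+|c|\vartheta U+\|C\|(1+\vartheta)UI,$$

$$\begin{aligned}E(y_1,y_2)={}&\vartheta U(c_1+2c_2)y_1^2+(\|C\|I+|c|\arcsin\vartheta)y_1y_2+\frac{I\bar f\,y_2^2}{2U^2(1-\vartheta)^2}\\&+\frac{\big[\|C\|(1+\vartheta)Uy_1+(\|C\|I+|c|)y_2\big]^2}{4k_c}.\end{aligned}\tag{15}$$

**Theorem 2 (Explicit global stability certificate).** *Suppose that $2(Z+W)<k_c$ and $\vartheta<1$, and let $\varepsilon=E(1,\sqrt{Z^2+W^2})$. If $Q_0-\varepsilon|\iota|^2$ and $Q_\infty-\varepsilon|\iota|^2$ are positive definite at $\xi=x_-$ and $\xi=x_+$, then (1)–(4) has a globally stable equilibrium. The references need not be feasible.*

*Proof.* The forms are affine in $\xi$, so the hypothesis of Lemma 2 holds with $\nu=0$ and some $\mu>\varepsilon$. Moreover, $|z\xi|\le Z$ and $|w(\xi)|\le\|\mathsf W\|_\infty\le W$.

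Enlarge $\vartheta$ slightly while keeping $\varepsilon<\mu$. By Theorem 1, the set $\mathcal N=\{\|\hat v-U\mathbf 1\|_\infty\le\vartheta U\}$ meets the requirements of Lemma 3. It remains to prove (14).

At each inverter, $-\tilde f=C(\bar{\hat v}\tilde i+\bar{\tilde v}i^\star)+c\tilde V$, so

$$-\tilde i\cdot n\tilde f=\hat V(\bar n\tilde i)\cdot C(\bar n\tilde i)+(\bar n\tilde i)\cdot C(\bar{\tilde v}i^\star)+\tilde i\cdot cn\tilde V.$$

*First term.* One has $\iota\cdot C\iota=c_1|\iota|^2+\Re(c'\iota^2)$ with $|c'|=c_2$. Also $|\hat V-U|\le\vartheta U$, and

$$|\hat Vn^2-U|^2=(\hat V-U)^2+4U\hat V\sin^2\delta\le4|\hat v-U|^2.$$

The first term thus differs from $\tilde i\cdot UC\tilde i$ by at most $\vartheta U(c_1+2c_2)|\tilde i|^2$.

*Second term.* Its modulus is at most $\|C\|I|\tilde i||\tilde v|$.

*Third term.* Let $n'=(\hat v+\hat v^\star)/(\hat V+\hat V^\star)$. Then $\tilde V=n'\cdot\tilde v$, and

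$$n\tilde V-\Re\tilde v=\tfrac12(n\bar n'-1)\tilde v+\tfrac12(nn'-1)\bar{\tilde v}.\tag{16}$$

For a unit phasor $\mathrm e^{j\delta'}$ in place of $n'$, the two coefficients have total modulus at most $\frac12(|\delta-\delta'|+|\delta+\delta'|)=\max(|\delta|,|\delta'|)$. Since $n'$ is a convex combination of $n$ and $n^\star$, the modulus of (16) is at most $|\tilde v|\arcsin\vartheta$.

Finally, $|f^\star|\le\bar f$ and $|\tilde n|^2\le|\tilde v|^2/(\hat V\hat V^\star)$. The bracket in (15), evaluated at $(|\tilde i|,|\tilde v|)$, bounds $|\tilde f|$. Lemma 1 therefore gives

$$\tilde i\cdot(e+UC\tilde i+c\,\Re\tilde v)\le E(|\tilde i|,|\tilde v|).$$

Summing with weights $S_m$ and using the Cauchy–Schwarz inequality gives (14). ∎

### C. The Inertia Threshold

Consider now the original law, with $k_q=l_o=l=0$ and $u_0=U\mathbf 1$. Fix $U,I,k_c,\rho,k_o,k_v$ subject to the slow-observer condition

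$$k_o^2k_v^2<4\rho(\rho-k_o).\tag{17}$$

Fix also $\Gamma\ge2U$, and call references *admissible* if $k_p|p_r|\le\Gamma$ and $0<v_r\le\Gamma$ at every inverter. Constants in $O(\cdot)$ depend only on these fixed data. For small $x$, (10) gives $R=O(x)$.

Let $K_s=U^2/x_+$ be the synchronizing coefficient of the weakest network mode, with losses and loading ignored. Put

$$\kappa=\frac{Uk_p}{x_+},\qquad\kappa_c=\frac{(1-\rho k_v)^2}{4k_v}.$$

By (8), $4MK_s/D^2=4k_v\kappa$. The form

$$q_\kappa(\iota)=\kappa\alpha^2+(\iota\cdot c)\Re(z\iota)=(\kappa+\rho)\alpha^2-(1+\rho k_v)\alpha\beta+k_v\beta^2\tag{18}$$

has determinant $k_v(\kappa-\kappa_c)$. Let $t=\alpha_t+j\beta_t$ be a unit null vector of $q_{\kappa_c}$. Then $\alpha_t\ne0$, $\beta_t/\alpha_t=(1+\rho k_v)/(2k_v)$, and $(t\cdot c)\Re(zt)=-\kappa_c\alpha_t^2$.

For the original law, Theorem 2 loses its margin as $x_-\to0$, which happens when inverters are electrically close. The next lemma removes this dependence by working in the energy norm of the network.

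**Lemma 4 (Product estimate).** *Let $\varphi$ be a fixed Lipschitz function of $(\hat v_m,\hat v_m^\star)$ near $(U,U)$, with $\varphi(U,U)=0$. If $\|\hat v-U\mathbf 1\|_\infty$ and $\|y\|_\infty$ are $O(x)$, then for small $x$*

$$\|\varphi y\|_{(-1)}\le O(x)\big(\|y\|_{(-1)}+\|\tilde v\|_{(-1)}\big).$$

*Proof.* Let $\psi=Xi^\star$, so that $\hat v^\star=U\mathbf 1+z\psi$ and $\|\psi\|_\infty\le xI$. Write $\{\cdot\}$ for the mean over the two ends of an edge, and set $G^2=\sum b\,|\nabla\psi|^2\{|y|^2\}$. The product rule $\nabla(yy')=\{y\}\nabla y'+\{y'\}\nabla y$ gives

$$\langle i^\star,|y|^2\psi\rangle=\sum b\,\nabla\psi\cdot\nabla(|y|^2\psi)=G^2+2\sum b\,(\nabla\psi\cdot\{\psi\})(\{y\}\cdot\nabla y).$$

By (5), the left side is at most $x^2I^2\|y\|_{(-1)}^2$. The last term has modulus at most $2xIG\|y\|_{(-1)}$. Hence $G\le3xI\|y\|_{(-1)}$.

Next, $\{\varphi\}=O(x)$ and $|\nabla\varphi|=O(|\nabla\tilde v|+|\nabla\psi|)$. Therefore

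$$|\nabla(\varphi y)|\le O(x)(|\nabla y|+|\nabla\tilde v|)+O(1)\,|\nabla\psi|\{|y|^2\}^{1/2}.$$

Squaring and summing over the edges proves the claim. ∎

**Theorem 3 (Inertia threshold for global stability).** *In the setting of this subsection, there is a constant $K$, depending only on $U,I,k_c,\rho,k_o,k_v,\Gamma$, with the following property. Take any number of inverters, any ratings, any network with $x\le1/K$, and any $0<k_p\le k_c/(2U)$.*

*(a) If*
$$\frac{4MK_s}{D^2}\ge(1-\rho k_v)^2+Kx,$$
*then the system has a globally stable equilibrium for all admissible references.*

*(b) If*
$$\frac{4MK_s}{D^2}\le(1-\rho k_v)^2-Kx,$$
*then the system has more than one equilibrium for some admissible references.*

*Proof.* The constant $K$ is chosen last. Since $Kx\le1$, no implied constant depends on it.

*Part (a).* Let $\mathcal N$ be the set where $\|\hat v-U\mathbf 1\|_\infty\le2R$ and $\|Xi\|_\infty\le2R$. For large $K$, one has $2R\le U/2$, and Theorem 1 shows that $\mathcal N$ meets the requirements of Lemma 3.

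Put $\alpha_n=n\cdot\tilde i$. On $\mathcal N$, $f^\star=O(1)$ and

$$-\tilde f=k_p\hat V\alpha_n+k_p\,\tilde v\cdot i^\star+c\tilde V.$$

Young's inequality gives

$$\frac{|\tilde f|^2}{4k_c}\le\frac{(k_p\hat V\alpha_n)^2}{3k_c}+O(|\tilde v|^2),\qquad k_pI|\tilde v||\alpha_n|\le\frac{(k_p\hat V\alpha_n)^2}{6k_c}+O(|\tilde v|^2).$$

Lemma 1 thus yields, at each inverter,

$$\tilde i\cdot(e+cn\tilde V)+\Big(k_p\hat V-\frac{(k_p\hat V)^2}{2k_c}\Big)\alpha_n^2\le O(|\tilde v|^2).$$

The coefficient of $\alpha_n^2$ increases with $k_p\hat V$ on $[0,k_c]$. The hypothesis gives

$$k_c\ge k_p\hat V\ge\Big(1-\frac{2R}{U}\Big)\Big(\kappa_c+\frac{Kx}{4k_v}\Big)x_+ .$$

For large $K$, the coefficient is therefore at least $\kappa'x_+$, where $\kappa'=\kappa_c+Kx/(8k_v)$. Summing and using (5),

$$\langle\tilde i,e+cn\tilde V\rangle+\kappa'x_+\|\alpha_n\|_{(0)}^2\le O(x)\|\tilde v\|_{(-1)}^2.\tag{19}$$

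Let $y=X\Re\tilde i$. Then $\|y\|_\infty=O(x)$, $\|y\|_{(-1)}\le\|\tilde i\|_{(1)}$, and $\|y\|_{(0)}^2\le x_+\langle\tilde i,y\rangle$. Consequently,

$$x_+\|\alpha_n\|_{(0)}^2\ge2\langle\alpha_n,y\rangle-\frac{\|y\|_{(0)}^2}{x_+}\ge\langle\tilde i,y\rangle+2\langle\tilde i,(n-1)y\rangle .$$

Apply Lemma 4 to $(n-1)y$ and to the two terms in (16), and use $|\langle\tilde i,y'\rangle|\le\|\tilde i\|_{(1)}\|y'\|_{(-1)}$. Inequality (19) becomes

$$\langle\tilde i,\;e+\kappa'X\Re\tilde i+c\,\Re\tilde v\rangle\le O(x)\big(\|\tilde i\|_{(1)}+\|\tilde v\|_{(-1)}\big)^2.$$

This is (14) with $\nu=1$ and $Uk_p$ replaced by $\kappa'X$. The corresponding forms are

$$Q_0=\xi\,q_{\kappa'},\qquad Q_\infty=\xi\big[(\kappa'+\rho)\alpha^2-k_ok_v\alpha\beta+(\rho-k_o)\beta^2\big].$$

The form $q_{\kappa'}$ has determinant $Kx/8$ and bounded positive trace. By (17), $Q_\infty/\xi$ is uniformly positive definite. One may therefore take $\mu=c_0Kx$, with $c_0>0$ independent of $K$. With $\gamma^2=|z|^2+k_o^2$, one has $E(1,\gamma)=O(x)$. Lemma 3 applies once $K$ is large.

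*Part (b).* If $X$ is reducible, the network splits into independent parts, each of which has an equilibrium. It suffices to treat a part with eigenvalue $x_+$, so assume that $X$ is irreducible. The hypothesis reads $0<\kappa\le\kappa_c-Kx/(4k_v)$. In particular, $k_p=O(x)$.

Set $i^\star_m=-jIt$ for all $m$, so that $t$ is tangent to every limit circle. For $0\le\lambda\le(\kappa_c+1)x_+$, choose the references so that $\Delta v^\star=\lambda i^\star$. Then $i^\star$ is an equilibrium current. Since $f^\star=O(x)$, one has $v_r=U+O(x)$ and $k_pp_r=O(x)$, so the references are admissible.

Let $\mathsf T_{mm'}(\lambda)$ be the derivative of $-t\cdot\Delta v_m(u_0+zXi,i)$ at $i^\star$ when $i_{m'}$ moves in the direction $t$. The voltage $\hat v_m$ then moves by $zX_{mm'}t$. With all quantities evaluated at the equilibrium,

$$\mathsf T_{mm'}=k_p\hat V_m(n_m\cdot t)^2\,\mathbf 1_{m=m'}+X_{mm'}\big[(t\cdot cn_m)(n_m\cdot zt)+O(k_p+\lambda)\big].$$

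Because $n_m=1+O(x)$,

$$-\mathsf T_{mm'}=\alpha_t^2\big[(\kappa_c+O(x))X_{mm'}-(\kappa+O(x))\,x_+\mathbf 1_{m=m'}\big].$$

For large $K$, the matrix $-\mathsf T$ is irreducible with nonnegative off-diagonal entries. By the Perron–Frobenius theorem [13], it has a simple real eigenvalue $\chi(\lambda)$ strictly to the right of all others, and this eigenvalue is monotone in the entries. Thus

$$\chi(\lambda)=\alpha_t^2x_+(\kappa_c-\kappa+O(x))\in\big(0,(\kappa_c+1)x_+\big).$$

Let $\lambda_0>0$ be the first zero of $\lambda-\chi(\lambda)$. For $\lambda$ slightly below $\lambda_0$, the matrix $\mathsf T+\lambda$ has one negative eigenvalue, and all others have positive real part. Hence $\det(\mathsf T+\lambda)<0$.

At this equilibrium, the derivative of $\operatorname{sat}$ is $k_c/(k_c+\lambda)$ times the projection onto $t$. In normal and tangential coordinates, the Jacobian of $i-\Phi(i)$ is block triangular, with diagonal blocks $1$ and $(\mathsf T+\lambda)/(k_c+\lambda)$. The fixed point therefore has index $-1$.

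However, $\Phi$ maps the product of the discs of radius $2I$ continuously into its interior, so the total degree is $+1$. Another fixed point must exist. ∎

The quantity $4MK_s/D^2$ is the inverse squared damping ratio of $M\ddot\delta+D\dot\delta+K_s\delta=0$. When $\rho k_v$ is small, Theorem 3 thus requires this swing equation to be approximately *underdamped*. For the classical pendulum model of a machine, by contrast, convergence of all trajectories requires sufficiently large damping.

Part (a) also shows that any fixed gains satisfying (17) and $k_p\le k_c/(2U)$ give global stability on all networks above one common SCR.

### D. Latch-Up of a Single Inverter

**Theorem 4 (Latch-up at feasible references).** *Let $N=1$, $k_q=0$, $u_0=U$, and $ZI<U$. Suppose that $4MK_s/D^2<(1-\rho k_v)^2$.*

*(a) For any $k_o,k_c,l,l_o$, there are feasible references for which a saturated equilibrium also exists.*

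*(b) Fix the data of Section III-C and $\kappa\in(0,\kappa_c)$. For all sufficiently small $x$, the feasible references can be chosen so that the saturated equilibrium is exponentially stable. Almost-global convergence to the dispatched operating point then fails.*

*Proof.* Both parts use the identity

$$y\cdot A^{-1}y=\frac{(jy)\cdot A(jy)}{\det A},\tag{20}$$

which holds for invertible real $2\times2$ matrices.

*Part (a).* Since $\rho k_v\ne1$, the sign of $t$ can be chosen so that $\beta_t-\rho\alpha_t>0$. Define $\delta\in(0,\pi/2)$ and $\hat V$ by

$$U\sin\delta=xI(\beta_t-\rho\alpha_t),\qquad\hat V=U\cos\delta+xI(\alpha_t+\rho\beta_t).$$

The condition $ZI<U$ makes this possible and gives $\hat V>0$. With $n=\mathrm e^{j\delta}$ and $i^\circ=-jItn$, one has $\hat Vn=U+zxi^\circ$.

Choose the references so that $f=0$ at $i^\circ$. In the frame of $n$, the Jacobian of $-\Delta v(U+zxi,i)$ is

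$$A\iota=k_p\big[\hat V\Re\iota+(zx\iota)\cdot(-jIt)\big]+cx\,\Re(z\iota).$$

Direct computation, together with $\alpha_t\beta_t>0$, gives

$$\det A=Uk_pk_vx(\cos\delta+\rho\sin\delta)>0,$$

$$t\cdot At=Uk_p(\alpha_t^2\cos\delta-\alpha_t\beta_t\sin\delta)-\kappa_cx\alpha_t^2\le(\kappa-\kappa_c)x\alpha_t^2<0.$$

For $i_0$ near $i^\circ$, retune the references so that $f=0$ at $i_0$. By the implicit function theorem, $\Delta v=\lambda i$ has a smooth local solution $i(i_0,\lambda)$ with $i(i_0,0)=i_0$. By (20), $\partial_\lambda|i|^2=-2I^2\,t\cdot At/\det A>0$ at $(i^\circ,0)$.

Fix a small $\lambda_1>0$ with $|i(i^\circ,\lambda_1)|>I$. Then take $|i_0|<I$ so close to $i^\circ$ that $|i(i_0,\lambda_1)|>I$. Some $\lambda\in(0,\lambda_1)$ gives $|i(i_0,\lambda)|=I$, which is a saturated equilibrium.

*Part (b).* Write $\hat v=U+xy$ and $v_r=U+xv_1$. As $x\to0$,

$$\Delta v/x\to\kappa(p_r/U-\Re i)+c(v_1-\Re y)$$

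in $C^1$ on bounded sets. At steady state $y=zi$, and the limit equals $-A_0(i-i_0)$. Here $A_0\iota=\kappa\Re\iota+c\Re(z\iota)$, and $i_0$ is freely assigned through $(p_r,v_1)$. The matrix $A_0$ has positive trace and determinant, and $\iota\cdot A_0\iota=q_\kappa(\iota)$.

Let $i(\lambda)=(A_0+\lambda)^{-1}A_0i_0$ and $t_\lambda=ji(\lambda)/|i(\lambda)|$. By (20), $d|i|/d\lambda$ has the sign of $-(\lambda+q_\kappa(t_\lambda))$. For nonzero $i_0$ parallel to $jt$, the modulus first increases and later tends to zero. Hence some $\lambda>0$ has $|i(\lambda)|>|i_0|$ and $\lambda+q_\kappa(t_\lambda)>0$.

Scale $i_0$ so that $|i(\lambda)|=I$. The interior solution $i_0$ and the saturated solution $(i(\lambda),\lambda)$ are nondegenerate, so both persist for small $x$.

With $\eta=y-k_oi$, the dynamics are

$$\dot i=-(z-k_o)i+\eta+e/x,\qquad\dot\eta=k_o[(z-k_o)i-\eta].$$

At the saturated equilibrium, the Jacobian is a convergent matrix minus $k_c/x$ times the projection onto the normal current component. One eigenvalue tends to $-\infty$. The other three tend to those of the system obtained by setting $\tilde i=\sigma t_\lambda$:

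$$\dot\sigma=-(\lambda+q_\infty)\sigma-t_\lambda\cdot\mathsf P\tilde\eta,\qquad\dot{\tilde\eta}=k_o[(z-k_o)t_\lambda\sigma-\tilde\eta].$$

Here $q_\infty=Q_\infty(t_\lambda)/x$, which is positive by (17). The characteristic polynomial is

$$(s+k_o)\big[s^2+(k_o+\lambda+q_\infty)s+k_o(\lambda+q_\kappa(t_\lambda))\big],$$

and it is Hurwitz. ∎

## IV. Numerical Evaluation

The values below are evaluations of the closed-form conditions; no simulations or experiments are reported. They use $U=1$, $u_0=\mathbf 1$, $I=1.2$, and $l_o=0$. The ratio $\rho=1/7$ and the current-loop gain $k_c=3.13$ are taken from [1]. That paper uses $l=0.313$ and $k_p=0.02$, with $(k_o,k_v)=(0.1,2)$ in Setting 1 and $(0.01,20)$ in Setting 2.

### A. Pole Slipping and Multiple Equilibria

Equation (10) gives $R\approx0.93$ for Setting 1 at $\mathrm{SCR}=2.5$, and $R\approx0.92$ for Setting 2 at $\mathrm{SCR}=2$. Persistent pole slipping is thus excluded at and above these ratios, for any number of inverters.

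By Theorem 4(a), a single inverter has feasible references with an additional saturated equilibrium for $1.2<\mathrm{SCR}<3.15$ in Setting 1. In Setting 2, the range is $1.2<\mathrm{SCR}<2.13$.

If $k_p$ and $D$ are held fixed, as in [1], then $k_v$ is proportional to $M$. The necessary condition then confines the inertia to a window containing $k_v=1/\rho$. At $\mathrm{SCR}=2$, this window is approximately $3160\le M\le24\,200$. The two settings, $M=2500$ and $M=25\,000$, lie on either side of it.

### B. Certified Designs

Table I applies Theorem 2 at $\mathrm{SCR}=10$ with $k_p=0.2$, $k_v=4$, and $k_q=0.05$. The references range over $|p_r|\le1.2$ and $|v_r-1|\le0.1$. The value $\mu$ bounds the eigenvalues of $Q_0$ and $Q_\infty$ from below for all $\xi\in[0,x]$.

**Table I. Two designs certified by Theorem 2**

| $l$ | $k_o$ | $D$ | $\vartheta$ | $\varepsilon$ | $\mu$ |
|---|---|---|---|---|---|
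| 0 | 0.05 | 25 | 0.141 | 0.173 | 0.175 |
| 0.313 | 0.005 | 250 | 0.134 | 0.167 | 0.171 |

Since $\varepsilon$ decreases as the SCR grows, both designs are globally stable on every network of the form (4) with $\mathrm{SCR}\ge10$. The certificate is conservative. In particular, it does not certify the two settings of [1] at $\mathrm{SCR}\le10$.

## V. Conclusion

This paper has analyzed grid-connected OBS networks with current limiters and line dynamics. Above an explicit SCR, the observer converts the current limit into an angle bound, so pole slipping cannot persist. A two-frequency passivity test gives an explicit condition for global stability. For the original law with zero observer inductance and a slow observer, the boundary of global stability in strong grids is $4MK_s/D^2=(1-\rho k_v)^2$, up to an error that is uniform over networks. The intrinsic inertia, although absent from the linearized no-load port response, thus governs recovery from current limiting.

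The analysis assumes a stiff source, a uniform $R/X$ ratio, equal per-unit gains, and no filter capacitors. The convergence results also assume nominal grid frequency. The constant $K$ in Theorem 3 has not been computed, and sufficiency of the threshold in weak grids is not proved. Islanded operation remains open.
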